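\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bF}{\bar F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\title[Continuous Blackjack with General Decks]{Continuous Blackjack with General Decks: Thresholds, Stability \& Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
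Zhao computed the equilibrium thresholds of continuous blackjack with uniform cards. We construct an equilibrium for arbitrary atomless laws of positive cards. A player can use a threshold in equilibrium, for all opponents' laws and all bust levels, if and only if the player's own law has increasing failure rate (IFR). When $n+1$ players share an IFR law, we find the thresholds and a sharp bound on them. In the same setting we prove that every $\eps$-Nash or $\eps$-coarse correlated equilibrium has the same winner as the threshold equilibrium, except with probability $C_n\sqrt\eps$. The constant does not depend on the law, and the exponent is optimal. Hence players who have sublinear regret in each seat reproduce the equilibrium winner in all but a vanishing expected fraction of rounds.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In~\cite{Zhao}, M.~Zhao extended a two-card game of Herschkorn to a blackjack game in which any number of cards may be drawn, each uniform on $[0,1]$. The main theorem of that paper \cite[Theorem~2.3]{Zhao} says that the first of $n+1$ players should hit until the total exceeds the root of
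\begin{equation}\label{eq:zhao}
q(x)^n=\int_x^1q(t)^n\,dt,\qquad q(x)=1-(1-x)e^x.
\end{equation}
The game is also known as Showcase Showdown with unlimited spins. Under that name the optimal strategies were found by Seregina, Ivashko and Mazalov~\cite{SIM} and by Bay\'on et al.~\cite{Bayon}. The latter also compute the winning probability of every seat and study three-player coalitions. Mazalov and Ivashko~\cite{MI} solved a version in which the players do not see each other. All these papers use uniform cards. We study the following more general game.
\begin{itemize}
\item There are $n+1\ge2$ players, who move in the order $n,n-1,\dots,0$. Thus player $k$ has $k$ followers. Everyone sees the earlier play.
\item Player $k$ has a \emph{deck} $F_k$, meaning a continuous distribution function with $F_k(0)=0<F_k(1)$. That player's cards have law $F_k$, and all cards are independent.
\item A player starts with total $0$ and repeatedly either \emph{hits}, adding a card to the total, or \emph{stays}, making the total the score. A total above $1$ is a \emph{bust}, which ends the turn with score $0$.
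\item The highest positive score wins one point, and ties go to the earlier player. If all scores are $0$, nobody wins.
\end{itemize}
In~\cite{Zhao} tied players share the point. Remark~\ref{rmk:ties} deals with that convention.

\begin{question*}
For which decks is the equilibrium given by thresholds, and can rational or learning players end up anywhere else?
\end{question*}

In Section~\ref{sec:ne} we construct a subgame perfect equilibrium for \textbf{arbitrary decks} (Theorem~\ref{thm:general}). We show that \textbf{increasing failure rate (IFR) is the exact condition} under which a deck leads to a threshold against all opponents and at all bust levels (Theorems~\ref{thm:general} and~\ref{thm:necessity}). For a common IFR deck, Theorem~\ref{thm:main} gives the thresholds, with \eqref{eq:zhao} as a special case, and bounds that are attained by exponential cards. For any common deck we also prove that later seats win at least as often as earlier ones. This ordering appears numerically in \cite[Table~1]{Bayon} for uniform cards and up to ten players.

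Sections~\ref{sec:away} and~\ref{sec:adaptive} assume a common IFR deck. In Section~\ref{sec:away} we first extend Zhao's results on mixed strategies. We then prove \textbf{uniqueness and stability of the winner} (Theorem~\ref{thm:stability}): if no player gains more than $\eps$ by switching to the equilibrium strategy, then the winner is the equilibrium winner except with probability $4^{n+1}\sqrt{(n+1)!\,\eps}$. Randomization, correlation and threats off the path of play are all allowed. To our knowledge this is new even for uniform cards. In Section~\ref{sec:adaptive} we apply it to \textbf{no-regret learning} in the repeated game.

\section{Nash Equilibrium}\label{sec:ne}

Fix a deck $F$, and write $\bF=1-F$ and $x\vee y=\max(x,y)$.

\begin{defn}
The deck $F$ is \emph{IFR} if, for each $z>0$, the ratio $\bF(y+z)/\bF(y)$ is nonincreasing on $\{y\ge0:\bF(y)>0\}$.
\end{defn}

Every deck with a log-concave density is IFR~\cite{BP}. Examples are uniform laws on intervals, gamma laws of shape at least $1$, and truncated normal laws. An IFR deck satisfies $\bF(y+z)\le\bF(y)\bF(z)$.

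Deal each player an infinite face-down sequence of cards. We call all its partial sums $0=S_0<S_1<\cdots$ \emph{totals}, whether or not the player gets to see them. Let $L$ be the largest total in $[0,1]$. For $0\le x\le y\le1$ put
\[
\pi(x,y)=\bp\big(\text{no total lies in }(x,y]\big),\qquad q(x)=\pi(x,1)=\bp(L\le x).
\]
So $q(x)$ is the probability that a player cannot beat $x$. The renewal measure $U=\sum_{i\ge0}\bp(S_i\in\cdot\,)$ is finite on bounded sets and has no atom except at $0$. Hence $\pi$ and $q$ are continuous.

The following lemma replaces the explicit formulas of the uniform case. Its first inequality is classical~\cite{BP}.

\begin{lemma}\label{lem:renewal}
If $F$ is IFR and $0\le x\le y\le1$, then
\[
\pi(x,y)\le\bF(y-x)\qquad\text{and}\qquad q(x)\le\pi(x,y)\,q(y).
\]
\end{lemma}

\begin{proof}
Decomposing according to the last total in $[0,x]$ gives
\[
\pi(x,y)=\int_{[0,x]}\bF(y-s)\,U(ds).
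\]
The first inequality follows from $\bF(y-s)\le\bF(y-x)\bF(x-s)$ and $\pi(x,x)=1$.

Let $Z$ be the last total in $[0,y]$. It has law $\bF(y-s)U(ds)$ on $[0,y]$. The function $\psi(s)=\bF(1-s)/\bF(y-s)$ is nondecreasing where it is defined. By Chebyshev's inequality for oppositely monotone functions,
\[
q(x)=\E[\psi(Z);Z\le x]\le\bp(Z\le x)\,\E\psi(Z)=\pi(x,y)\,q(y).\qedhere
\]
\end{proof}

\subsection{Simple Case}

We begin with a single player. Let $\zeta$ be the index of the first total above $1$, so that $\E\zeta<\infty$. All stopping times $\tau$ are taken to satisfy $\tau\le\zeta$, and $\E_x$ refers to the starting total $x$. The \emph{threshold} $t$ is the rule that stops at the first total above $t$.

Functions on $[0,1]$ are extended by $0$ to $(1,\infty)$. The value of exactly one more hit is
\[
K\phi(x)=\int_0^{1-x}\phi(x+z)\,dF(z).
\]
For bounded Borel $\phi$ we have Dynkin's formula
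\begin{equation}\label{eq:dynkin}
\E_x\phi(S_\tau)=\phi(x)+\E_x\sum_{i<\tau}(K\phi-\phi)(S_i).
\end{equation}

A \emph{reward} is a continuous nondecreasing function $g:[0,1]\to[0,1]$ with $g(1)=1$. Then $Kg$ is continuous and $Kg(1)=0$, so
\[
a(g):=\inf\{x\in[0,1]:g(x)>Kg(x)\}<1.
\]
Where $\bF(1-x)>0$, define
\[
H_g(x)=\frac1{\bF(1-x)}\int_0^{1-x}\big(g(x+z)-g(x)\big)\,dF(z),\qquad\gamma_g=g-H_g.
\]
At these points
\begin{equation}\label{eq:gamma}
g(x)-Kg(x)=\bF(1-x)\,\gamma_g(x).
\end{equation}
Where $\bF(1-x)=0$, we have $g(x)\le Kg(x)$.

\begin{lemma}\label{lem:one}
Let $F$ be IFR, let $g$ be a reward, and put $a=a(g)$.
\begin{enumerate}
\item $H_g$ is nonincreasing, and $\{g>Kg\}$ is an interval containing $1$. Thus $g\le Kg$ on $[0,a)$, $g>Kg$ on $(a,1]$, and $g(a)=Kg(a)$ if $a>0$.
\item If a reward $\tilde g$ agrees with $g$ on $[a,1]$, then $a(\tilde g)=a$.
\item Let $m\in[0,1]$ and $\phi=g\one_{(m,1]}$, and let $\tau^*$ be the threshold $m\vee a$. Then $\tau^*$ maximizes $\E_x\phi(S_\tau)$ for every $x$. Moreover, for any $\tau$ with score $W$,
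\begin{equation}\label{eq:missed}
\E\phi(S_{\tau^*})-\E\phi(S_\tau)\ge\E\big[\gamma_g(L);\,L>m\vee a,\ W\le m\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Fubini's theorem,
\[
H_g(x)=\int_x^1\Big(\frac{\bF(s-x)}{\bF(1-x)}-1\Big)\,dg(s).
\]
The integrand is nonnegative, and it is nonincreasing in $x$ because $F$ is IFR. So $H_g$ is nonincreasing and $\gamma_g$ is nondecreasing. Now use \eqref{eq:gamma} and continuity.

(ii) On $[a,1]$ we have $\tilde g-K\tilde g=g-Kg$. Apply (i) to both rewards.

(iii) By (i), $K\phi-\phi$ is nonnegative on $[0,m\vee a]$ and negative on $(m\vee a,1]$. By \eqref{eq:dynkin},
\[
\E_x\phi(S_{\tau^*})-\E_x\phi(S_\tau)
=\E_x\sum_{\tau\le i<\tau^*}(K\phi-\phi)(S_i)+\E_x\sum_{\tau^*\le i<\tau}(g-Kg)(S_i).
\]
Every term is nonnegative, so $\tau^*$ is optimal.

To prove \eqref{eq:missed}, replace $\tau$ by $\zeta$ on $\{S_\tau\le m\}$. This changes neither side, and now $\{W\le m\}=\{\tau=\zeta\}$. Insert \eqref{eq:gamma} in the second sum. The factor $\bF(1-S_i)$ is the conditional probability that $\zeta=i+1$, in which case $S_i=L$. So the second expectation equals $\E[\gamma_g(L);\tau^*<\zeta=\tau]$, which is the right side of \eqref{eq:missed}.
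\end{proof}

\begin{remark}
The optimality argument is the monotone case of optimal stopping~\cite{CRS,CI}. For uniform cards the threshold rule is \cite[Proposition~1]{Bayon}. Part (i) is a form of Ibragimov's theorem that convolution with a log-concave function preserves unimodality~\cite{Ibr}. The use of $\gamma_g(L)$ is in the spirit of expected supremum representations~\cite{MS}.
\end{remark}

\subsection{General Case}

Now let the decks $F_0,\dots,F_n$ be arbitrary. Start with $g_0=1$ on $[0,1]$. Given $g_k$, use the deck $F_k$ to define
\begin{align*}
V_k(x)&=\sup_\tau\E_xg_k(S_\tau),& D_k&=\{x\in[0,1]:g_k(x)>KV_k(x)\},\\
f_k(x)&=\bp\big(\text{no total lies in }D_k\cap(x,1]\big),& g_{k+1}&=f_kg_k.
\end{align*}
Each $f_k$ is a reward, and hence so is each $g_k$. The \emph{leading score} faced by a player is the largest earlier score, or $0$ for the first player.

\begin{theorem}\label{thm:general}
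Let $\sigma_k^*$ be the strategy which, facing the leading score $m$, hits until the total lies in $D_k\cap(m,1]$ or busts.
\begin{enumerate}
\item The profile $\sigma^*=(\sigma_n^*,\dots,\sigma_0^*)$ is a subgame perfect equilibrium.
\item If $F_k$ is IFR, then $\sigma_k^*$ is the threshold $m\vee a(g_k)$, whatever the other decks are.
\item If all players have the same deck $F$, their winning probabilities satisfy
\[
p_n\le p_{n-1}\le\dots\le p_0.
\]
The inequalities are strict if $F(z)>0$ for all $z>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A follower $j$ fails to beat the leading score $x$ with probability $f_j(x)$. So player $k$ earns $g_k(x)$ by staying at $x>m$, and nothing by staying at $x\le m$. Hitting is therefore optimal at totals up to $m$. Above $m$, use the Bellman equation $V_k=g_k\vee KV_k$. It gives $V_k=g_k$ on $D_k$ and $V_k=KV_k$ off $D_k$. By \eqref{eq:dynkin}, stopping on entry to $D_k$ attains $V_k$.

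(ii) Since $V_k\ge g_k$, we have $D_k\subset\{g_k>Kg_k\}$. Conversely, suppose $g_k(x)>Kg_k(x)$. Lemma~\ref{lem:one} gives $V_k=g_k$ on $(x,1]$. Hence $KV_k(x)=Kg_k(x)$ and $x\in D_k$.

(iii) Let $k\ge1$. For $y\ge x$ we have $V_k(y)\ge f_{k-1}(x)V_{k-1}(y)$. So if $x\notin D_{k-1}$, then
\[
KV_k(x)\ge f_{k-1}(x)KV_{k-1}(x)\ge f_{k-1}(x)g_{k-1}(x)=g_k(x).
\]
This proves $D_k\subset D_{k-1}$.

Condition on the leading score $m$ faced by player $k$, which is almost surely below $1$. Let $Y$ and $Y'$ be the first totals of players $k$ and $k-1$ in $D_k\cap(m,1]$, with value $0$ if there is none. They are i.i.d.\ and have no positive atoms. If $Y'>Y$, then player $k-1$ takes the lead, because $D_k\subset D_{k-1}$. Hence player $k$ wins with probability at most
\begin{equation}\label{eq:seat}
\E[g_{k-1}(Y);Y>Y']=\E[g_{k-1}(Y');Y'>Y].
\end{equation}
Player $k-1$ could earn the right side by staying at $Y'$, and earns at least as much in equilibrium.

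Now suppose $F(z)>0$ for all $z>0$. A run of small cards then reaches any interval $(1-\eta,1]$ with positive probability. The set $D_k$ contains such an interval, since $KV_k(x)\le F(1-x)$. Therefore $\bp(0<Y'<Y<1)>0$. On this event $g_{k-1}(Y)\ge g_k(Y)>0$, and player $k-1$ still has a positive conditional probability of reaching $D_k\cap(Y,1]$. So player $k$ earns strictly less than \eqref{eq:seat}.
\end{proof}

\subsection{Common IFR Deck}

For a common IFR deck the recursion reduces to one equation for each seat. Put $\alpha_k=a(q^k)$ for $k\ge0$, where $q^0=1$ on $[0,1]$. By Lemma~\ref{lem:one}, $\alpha_k$ is the largest root in $[0,1]$ of
\begin{equation}\label{eq:NE}
q(x)^k=\int_0^{1-x}q(x+z)^k\,dF(z),
\end{equation}
and $\alpha_k=0$ if there is no root. For uniform cards and $k=n$ this is \eqref{eq:zhao}. Also put
\[
c_1=e^{-1},\qquad c_k=k^{-1/(k-1)}\quad(k\ge2).
\]
These numbers solve $\int_{c_k}^1w^{-k}\,dw=1$. In particular $c_k\ge1/e$.

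\begin{theorem}\label{thm:main}
Suppose all players have the same IFR deck $F$.
\begin{enumerate}
\item We have $\alpha_0\le\alpha_1\le\cdots$, and $\sigma_k^*$ is the threshold $m\vee\alpha_k$.
\item Given the leading score $m$, the strategy $\sigma^*_k$ earns at least its equilibrium payoff whatever the followers do.
\item For $k\ge1$ we have $\bF(1-\alpha_k)\ge c_k$.
\item If $\bF(1)\le c_n$, in particular if no card exceeds $1$, then every seat wins in equilibrium with probability at least $c_n^n$.
\end{enumerate}
For an exponential deck of rate at least $1$, equality holds in \textup{(iii)}, and in \textup{(iv)} for the first player.
\end{theorem}

\begin{proof}
(i) Let $0\le j<k$ and $x\in(\alpha_k,1]$. Then $q(x)>0$ and $H_{q^k}(x)<q(x)^k$. Apply the inequality $w^j-1\le\frac jk(w^k-1)$ to $w=q(x+z)/q(x)\ge1$ and integrate. This gives
\[
\frac{H_{q^j}(x)}{q(x)^j}\le\frac jk\cdot\frac{H_{q^k}(x)}{q(x)^k}\le\frac jk,
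\]
that is,
\begin{equation}\label{eq:gap}
\gamma_{q^j}(x)\ge\Big(1-\frac jk\Big)q(x)^j\ge\frac{q(x)^j}{j+1}>0\qquad(j<k,\ \alpha_k<x\le1).
\end{equation}
Hence $\alpha_j\le\alpha_k$. If $a(g_j)=\alpha_j$ for all $j<k$, then Theorem~\ref{thm:general}(ii) gives
\begin{equation}\label{eq:gk}
g_k(x)=\prod_{j<k}q(x\vee\alpha_j).
\end{equation}
This agrees with $q^k$ on $[\alpha_k,1]$. So $a(g_k)=\alpha_k$ by Lemma~\ref{lem:one}(ii), and the claim follows by induction.

(ii) When player $k$ stays at $x>m\vee\alpha_k$, there is probability $q(x)^k$ that no follower has a total in $(x,1]$. By \eqref{eq:gk} this is the equilibrium payoff $g_k(x)$.

(iii) Lemma~\ref{lem:renewal} gives $q(x)\le\bF(z)q(x+z)$. So for $x\in(\alpha_k,1]$,
\[
1>\frac{Kq^k(x)}{q(x)^k}\ge\int_0^{1-x}\bF(z)^{-k}\,dF(z)=\int_{\bF(1-x)}^1w^{-k}\,dw.
\]
Thus $\bF(1-x)>c_k$. Let $x\downarrow\alpha_k$.

(iv) Write $c=c_n$. Since $q(0)=\bF(1)\le c<q(1)$, there is $t$ with $q(t)=c$. Let $W$ be the score under the threshold $t$. For $s\in[t,1]$, Lemma~\ref{lem:renewal} gives
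\[
\bp(W>s)=\pi(t,s)-q(t)\ge c\Big(\frac1{q(s)}-1\Big).
\]
The first player may use this threshold, so
\begin{align*}
p_n\ge\E[q(W)^n;W>t]&=c^n(1-c)+\int_t^1\bp(W>s)\,d(q^n)(s)\\
&\ge c^n(1-c)+nc\int_c^1(w^{n-2}-w^{n-1})\,dw=c^n.
\end{align*}
The last step uses $\int_c^1w^{n-2}\,dw=1/n$. Theorem~\ref{thm:general}(iii) extends the bound to the other seats.

For an exponential deck of rate $\lambda\ge1$ we have $\pi(x,y)=e^{-\lambda(y-x)}$, so Lemma~\ref{lem:renewal} holds with equality. The computations above then give $\alpha_k=1+\lambda^{-1}\ln c_k$, $t=\alpha_n$ and $p_n=c_n^n$.
\end{proof}

Part (iii) has a simple meaning: \textbf{a player with a follower stays only if the next card would bust with probability at least $1/e$.} Since $(n+1)c_n^n\to1$, part (iv) gives every seat asymptotically its fair share, uniformly over the decks it covers. Table~\ref{table} compares the bounds with the uniform deck, for which $\bF(1-\alpha_n)=\alpha_n$.

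\begin{table}[ht]
\caption{The bounds of Theorem~\ref{thm:main} and the uniform values from~\cite{Zhao,Bayon}}\label{table}
\centering
\begin{tabular}{lcccccc}
\hline\hline
$n$&1&2&3&4&5&6\\
\hline
$c_n$&0.3679&0.5000&0.5774&0.6300&0.6687&0.6988\\
uniform $\alpha_n$&0.5706&0.6879&0.7487&0.7871&0.8141&0.8342\\
\hline
$c_n^n$&0.3679&0.2500&0.1925&0.1575&0.1337&0.1165\\
uniform $p_n$&0.4250&0.2859&0.2176&0.1764&0.1486&0.1285\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Necessity of IFR}

Moving the bust level from $1$ to $B$ is the same as dividing all cards by $B$, and this preserves IFR. So Theorem~\ref{thm:general}(ii) holds at every bust level. Here is its converse.

\begin{theorem}\label{thm:necessity}
Suppose the first of two players has a deck $F$ that is not IFR. Then there are a bust level $B$ and a deck for the second player such that the first player does not use a threshold in any Nash equilibrium.
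\end{theorem}

\begin{proof}
Since $F$ is not IFR, there are $0<z\le y_1<y_2$ such that $\rho(y)=\bF(y)/\bF(y-z)$ satisfies $\rho(y_1)<\rho(y_2)$. We may assume that $y_1$ minimizes $\rho$ on $[z,y_2]$. From $\rho(y_1)<1$ we get $F(y_1)>0$. From $\rho(y_2)>0$ we get a point $\xi>y_2$ in the support of $F$. Put $r=\rho(y_1)+\delta$, with $\delta>0$ so small that
\begin{equation}\label{eq:delta}
\bF(y_2-z)\big(\rho(y_2)-r\big)>\delta\,U([0,y_2]).
\end{equation}
Then $0<r<1$. Choose $0<\eta<\min(z,\xi-y_2)$ so small that $\bF(y_1)<r\bF(y_1-z+\eta)$.

Let $Z$ be uniform on $[z-\eta,z]$ with probability $r$, and uniform on $[y_2,y_2+\eta]$ otherwise. Give the second player cards distributed as $B-Z$, where $B>2(y_2+\eta)$, so that any two of them bust. Describe a total $x$ by its distance $y=B-x$ from the bust level. The second player is unable to beat it with probability $G(y)=\bp(Z>y)$.

In a Nash equilibrium the second player almost surely wins whenever the cards allow it. So the first player earns exactly the expected $G$-reward, while any deviation earns at least its own expected $G$-reward. It is therefore enough to show that no threshold is optimal for $G$.

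At distance $y$, the advantage of staying over hitting exactly once is
\[
\Delta(y)=G(y)-\int_0^yG(y-s)\,dF(s)=\bF(y)-\E[\bF(y-Z);Z\le y].
\]
For $y<z$ this is at least $\bF(z)-r=\rho(z)-r\ge-\delta$. For $z\le y\le y_2$ it is at least $\bF(y-z)(\rho(y)-r)\ge-\delta$. The choice of $\eta$ gives $\Delta(y_1)<0$. By \eqref{eq:delta} and continuity there is $\kappa>0$ such that
\[
\Delta<0\text{ on }I_1=[y_1-\kappa,y_1+\kappa],\qquad
\Delta>\delta\,U([0,y_2])\text{ on }I_2=[y_2-\kappa,y_2].
\]
These intervals are disjoint, with $I_1$ below $I_2$. The following three actions are strictly suboptimal.
\begin{itemize}
\item Staying in $I_1$, since one more hit is better.
\item Hitting in $I_2$, since by \eqref{eq:dynkin} the later hits recover at most $\delta\,U([0,y_2])$.
\item Staying at a distance above $y_2+\eta$. There $G=0$, while a run of cards not exceeding $y_1$ leads to a distance in $[0,y_2]$, where $G>0$.
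\end{itemize}

None of this depends on $B$. The support of $F$ contains points $0<s<s'$ with $s'-s<\kappa/2$, because $F$ is atomless. The sums $is+js'$ with integers $i,j\ge0$ meet every open interval of length $\kappa/2$ that is far enough from $0$. So for large $B$, the distances of the first player's totals visit each of $I_2$ and $I_3=[y_1+\xi,y_1+\xi+\kappa/2]$ with positive probability.

Consider the threshold that stops once the distance is below $d$.
\begin{itemize}
\item If $d\le y_2-\kappa$, it can hit in $I_2$.
\item If $y_2-\kappa<d\le y_1+\xi$, it can reach $I_3$, draw a card within $\kappa/2$ of $\xi$, and stay in $I_1$.
\item If $d>y_1+\xi$, a run of cards not exceeding $y_1$ makes it stay at a distance above $\xi>y_2+\eta$.
\end{itemize}
In each case it takes a strictly suboptimal action with positive probability.
\end{proof}

\begin{remark}
Thresholds can also fail for a common deck. Take $n=1$ and $B=19$. Let a card be uniform on $[2,2.1]$, $[11,11.1]$ or $[16,16.1]$ with probabilities $0.1$, $0.05$ and $0.85$. The first player's reward is $q$, and looking at the first two cards gives
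\[
q(11.05)\ge0.0225,\qquad q(15.3)\le0.065,\qquad q(17)\ge0.765.
\]
On $[15,15.3]$ one hit earns at least $0.0765$, so hitting is strictly better. On $[11.05,11.1]$ a hit survives with probability $0.1$, and then leads to a total worth at most $\max(0.065,0.1)$. It earns at most $0.01$, so staying is strictly better.
\end{remark}

\section{Away from Nash Equilibrium}\label{sec:away}

From now on all players have the same IFR deck $F$.

\subsection{Mixed Strategy}

Zhao showed that the best response to a mixture of fixed thresholds lies in the convex hull of the best responses to its components, and found its largest possible value \cite[Theorem~3.5 and Corollary~3.7]{Zhao}. Both results extend to IFR decks and arbitrary stopping rules.

Let $\theta$ be a random parameter, independent of the cards and hidden from the first player. Suppose that, given $\theta$, each follower uses a stopping rule that ignores the other players. The first player's reward is then $g=\E g_\theta$, where
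\[
g_\theta(x)=\prod_{j<n}\bp(W_j\le x\mid\theta)
\]
and $W_j$ is the score of player $j$. For $s\ge x$, let $\Phi(x,s)=q(x)+1-\pi(x,s)$ be the probability of scoring at most $s$ with the threshold $x$. Define
\begin{equation}\label{eq:beta}
\beta_n=\inf\Big\{x\in[0,1]:q(x)^n>\int_0^{1-x}\Phi(x,x+z)^n\,dF(z)\Big\}.
\end{equation}

\begin{prop}
Against such followers the threshold $a(g)$ is a best response. If $a(g_\theta)\in[\alpha,\beta]$ for all $\theta$, then $a(g)\in[\alpha,\beta]$. We always have $a(g)\le\beta_n$, with equality when all followers use the threshold $\beta_n$.
\end{prop}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:one} and the linearity of $g-Kg$ in $g$.

The score $W$ of any stopping rule satisfies $\bp(W\le x)\ge q(x)$ and $\bp(x<W\le s)\le1-\pi(x,s)$. So whenever $q(x)>0$,
\[
\frac{\bp(W\le s)}{\bp(W\le x)}\le\frac{\Phi(x,s)}{q(x)}.
\]
It follows that $g_\theta(x)>Kg_\theta(x)$ for every $x$ in the set in \eqref{eq:beta}. Hence $a(g)\le\beta_n$. If all followers use the threshold $\beta_n$ and $\beta_n>0$, continuity in \eqref{eq:beta} gives $g(\beta_n)=Kg(\beta_n)$, so $a(g)\ge\beta_n$.
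\end{proof}

\subsection{Stability}

We now drop all restrictions on strategies. A \emph{correlated profile} is a random profile of strategies, drawn independently of the cards. Each decision may depend measurably on this draw and on all earlier play. Let $u_k$ be the probability that player $k$ wins. Let $u_k^*$ be that probability when player $k$ alone switches to $\sigma_k^*$. We assume only that, for some $\eps\ge0$,
\begin{equation}\label{eq:eps}
u_k^*-u_k\le\eps\qquad(0\le k\le n).
\end{equation}
This holds in every $\eps$-Nash equilibrium, and more generally in every $\eps$-coarse correlated equilibrium~\cite{MV}. We compare the profile with $\sigma^*$ played on the same cards, counting ``nobody'' as a possible winner.

\begin{theorem}\label{thm:stability}
For every common IFR deck and every correlated profile satisfying \eqref{eq:eps},
\[
\bp\big(\text{the winner differs from the winner under }\sigma^*\big)\le4^{n+1}\sqrt{(n+1)!\,\eps}.
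\]
In particular, every Nash or coarse correlated equilibrium almost surely has the same winner as $\sigma^*$. If $\eps=0$ and $F(z)>0$ for all $z>0$, then players $n,\dots,1$ almost surely make the same moves as under $\sigma^*$. For each $n$ the exponent $1/2$ is optimal, already for uniform cards.
\end{theorem}

The difficulty is that a follower's mistake can pay for the mistake of an earlier player. We measure each player's mistakes against a reward that already includes the favors that followers can grant cheaply. Put
\[
G_0=1,\qquad G_k(x)=q(x)\,q(x\vee\alpha_k)^{k-1}\quad(k\ge1).
\]
Since $G_k=q^k$ on $[\alpha_k,1]$, we have $a(G_k)=\alpha_k$, and $\gamma_{G_k}=\gamma_{q^k}$ on $(\alpha_k,1]$. If $\alpha_0>0$, then $\bF(1-\alpha_0)=0$, so $q(\alpha_0)=0$ by Lemma~\ref{lem:renewal}. Thus in all cases
\begin{equation}\label{eq:alpha0}
q(x\vee\alpha_0)=q(x).
\end{equation}
Together with \eqref{eq:gk} this gives $g_k\le G_k$.

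Under the given profile, let $M_k$ be the leading score faced by player $k$. Let $W_k$ be that player's score and $L_k$ the largest of that player's totals in $[0,1]$. Let $W_k^*$ be the score that the threshold $M_k\vee\alpha_k$ would give. Define the \emph{loss}
\[
\ell_k=\E[G_k(W_k^*);W_k^*>M_k]-\E[G_k(W_k);W_k>M_k].
\]
Lemma~\ref{lem:one}(iii) applies conditionally on the drawn profile and the earlier play, so $\ell_k\ge0$. The proof of the theorem has three steps. First we show that the losses are small.

\begin{lemma}\label{lem:loss}
Under \eqref{eq:eps} we have $\ell_k\le(k+1)!\,\eps$ for all $k$.
\end{lemma}

\begin{proof}
We have $\ell_0=u_0^*-u_0\le\eps$. Let $k\ge1$. By Theorem~\ref{thm:main}(ii),
\[
u_k^*\ge\E[G_k(W_k^*);W_k^*>M_k].
\]
To bound $u_k$, put $T_0=W_k$ and $T_j=W_k\vee\alpha_k$ for $1\le j<k$. The event that $W_k>M_k$ and $L_j\le T_j$ for all $j<k$ has probability $\E[G_k(W_k);W_k>M_k]$.

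If player $k$ wins outside this event, take the smallest $j$ with $L_j>T_j$. Then the event
\[
A_j=\{M_j=W_k,\ W_j\le M_j,\ L_j>T_j\}
\]
occurs, and $L_i\le T_i\le L_j$ for all $i<j$. The cards of the players $i<j$ are independent of $(\one_{A_j},L_j)$. So this case has probability at most $\E[q(L_j)^j;A_j]$.

If $j\ge1$, then on $A_j$ we have $L_j>M_j\vee\alpha_k\ge M_j\vee\alpha_j$. By \eqref{eq:gap} and \eqref{eq:missed},
\[
\E[q(L_j)^j;A_j]\le(j+1)\,\E[\gamma_{G_j}(L_j);A_j]\le(j+1)\,\ell_j.
\]
The same bound holds for $j=0$. Indeed $\gamma_{G_0}=1$, and by \eqref{eq:alpha0} the inequality $L_0>M_0$ almost surely implies $L_0>M_0\vee\alpha_0$. Combining the estimates,
\[
\ell_k\le u_k^*-u_k+\sum_{j<k}(j+1)\ell_j\le\eps+\sum_{j<k}(j+1)\ell_j.
\]
The lemma follows by induction, since $1+\sum_{j<k}(j+1)\,(j+1)!=(k+1)!$.
\end{proof}

Next we show that a player with a small loss rarely makes a significant change to the leading score.

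\begin{lemma}\label{lem:margin}
Let $k\ge1$, $N_k=M_k\vee W_k$ and $N_k^*=M_k\vee W_k^*$. Then
\[
\E[G_k(N_k\vee N_k^*);N_k\ne N_k^*]\le4\sqrt{2e\ell_k}.
\]
\end{lemma}

\begin{proof}
Write $m=M_k$ and $\phi=G_k\one_{(m,1]}$. Let $V(x)$ be the optimal value for $\phi$ from the total $x$. Let $\tau$ be the stopping time of player $k$, let $\tau^*$ be the threshold $m\vee\alpha_k$, and let $Y$ be the total at time $\min(\tau,\tau^*)$. The event $\{\tau\ne\tau^*\}$ is known at that time, and on it $Y\le1$.

If $N_k\ne N_k^*$, then $\tau\ne\tau^*$ and $G_k(N_k\vee N_k^*)\le\phi(S_\tau)+\phi(S_{\tau^*})$. Each of these two terms has conditional expectation at most $V(Y)$. So it suffices to prove
\begin{equation}\label{eq:margin}
\E[V(Y);\tau\ne\tau^*]\le2\sqrt{2e\ell_k}.
\end{equation}

Let $\Lambda\ge0$ be $V(Y)$ minus the conditional expectation of $\phi(S_\tau)$ at time $\min(\tau,\tau^*)$. Then $\ell_k=\E[\Lambda;\tau\ne\tau^*]$. Put $w=q(\alpha_k)$, fix $0<\delta<1$, and consider the possibly empty interval
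\[
I=\{x\in(0,1]:(1-\delta)w<q(x)<w/(1-\delta)\}.
\]
We claim that $\Lambda\ge\delta V(Y)/e$ whenever $\tau\ne\tau^*$ and $Y\notin I$. There are three cases.
\begin{itemize}
\item Suppose $\tau<\tau^*$ and $Y\le m$. Then $\Lambda=V(Y)$.
\item Suppose $\tau<\tau^*$ and $m<Y\le\alpha_k$. Then $q(Y)\le(1-\delta)w$, so $\phi(Y)\le(1-\delta)w^k$. By Lemma~\ref{lem:one}, the threshold $\alpha_k$ is also optimal from $Y$ for the reward $q(\cdot\vee\alpha_k)^k$. For that reward it earns $V(Y)$, while staying earns $w^k$. Hence $V(Y)\ge w^k$ and $\Lambda=V(Y)-\phi(Y)\ge\delta V(Y)$.
\item Suppose $\tau>\tau^*$. Then $Y>m\vee\alpha_k$, so $V=q^k$ on $[Y,1]$ and $w\le(1-\delta)q(Y)$. For $\alpha_k<x\le Y$ we have $H_{q^k}(Y)\le H_{q^k}(x)<q(x)^k$. Letting $x\downarrow\alpha_k$ gives $H_{q^k}(Y)\le w^k\le(1-\delta)V(Y)$. By \eqref{eq:gamma} and Theorem~\ref{thm:main}(iii),
\[
\Lambda\ge(q^k-Kq^k)(Y)\ge\bF(1-Y)\,\delta V(Y)\ge\delta V(Y)/e.
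\]
\end{itemize}

If $I$ is nonempty, let $x\le y$ be its endpoints. By Lemma~\ref{lem:renewal}, the probability that some total lies in $I$ is
\[
1-\pi(x,y)\le1-\frac{q(x)}{q(y)}\le1-(1-\delta)^2\le2\delta.
\]
Since $V\le1$, the left side of \eqref{eq:margin} is at most $2\delta+e\ell_k/\delta$. This bound is trivially true for $\delta\ge1$ as well. Taking the infimum over $\delta>0$ proves \eqref{eq:margin}.
\end{proof}

Finally we bound the effect of a changed leading score on the winner.

\begin{lemma}\label{lem:propagate}
Let $k\ge1$. Let players $k-1,\dots,0$ follow $\sigma^*$ twice on the same cards, starting from leading scores $m\le m'$ with arbitrary holders. The two winners differ with probability at most $4^{k-1}g_k(m')$.
\end{lemma}

\begin{proof}
For $k=1$, player $0$ wins both times unless $L_0\le m'\vee\alpha_0$, which has probability $g_1(m')$.

Assume the lemma for $k$, and let player $k$ move first. Put $t=m\vee\alpha_k$ and $t'=m'\vee\alpha_k$, so that $g_{k+1}(m')=q(t')g_k(m')$. Let $Y$ and $Y'$ be the first totals of player $k$ above $t$ and $t'$. If $Y\ne Y'$, then $\alpha_k<Y\le t'=m'$. Again there are three cases.
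\begin{itemize}
\item If $Y=Y'\le1$, the two plays coincide from then on.
\item The event $Y'>1$ has probability $q(t')$, and on it the larger leading score is still $m'$. It contributes at most $4^{k-1}g_{k+1}(m')$.
\item On the event $Y\le t'<Y'\le1$, the larger leading score becomes $Y'$. Recall that $g_k=0$ above $1$. Staying at $Y>\alpha_k$ is optimal for $g_k$, so
\[
\E[g_k(Y');Y\le t']\le\E[g_k(Y);Y\le t']\le g_k(m')\,\bp(Y\le t').
\]
By Theorem~\ref{thm:main}(iii), $q(t')\ge\E[\bF(1-Y);Y\le t']\ge\bp(Y\le t')/e$. So this event contributes at most $e\,4^{k-1}g_{k+1}(m')$.
\end{itemize}
Since $1+e<4$, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
We may assume $\eps\le1$. Let $\omega_k$ be the winner when players $n,\dots,k$ follow the given profile and the others follow $\sigma^*$. Then $\omega_0$ is the actual winner and $\omega_{n+1}$ is the winner under $\sigma^*$.

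By \eqref{eq:alpha0}, the strategy $\sigma_0^*$ almost surely wins whenever the cards allow it. Hence $\bp(\omega_0\ne\omega_1)=\ell_0\le\eps$. For $k\ge1$, the plays defining $\omega_k$ and $\omega_{k+1}$ hand the leading scores $N_k$ and $N_k^*$ to player $k-1$. If these scores are equal, so are their holders. The three lemmas and $g_k\le G_k$ give
\[
\bp(\omega_k\ne\omega_{k+1})\le4^{k-1}\E[G_k(N_k\vee N_k^*);N_k\ne N_k^*]\le4^k\sqrt{2e\,(k+1)!\,\eps}.
\]
Summing over $k$ and using $\frac43\sqrt{2e}<3.2$, we obtain
\[
\bp(\omega_0\ne\omega_{n+1})\le\eps+3.2\cdot4^n\sqrt{(n+1)!\,\eps}\le4^{n+1}\sqrt{(n+1)!\,\eps}.
\]

Suppose $F(z)>0$ for all $z>0$. Since $M_k<1$ almost surely, a run of small cards shows that the function $V$ in \eqref{eq:margin} is positive on $[0,1]$. So $\eps=0$ forces $\tau=\tau^*$ almost surely for each $k\ge1$.

For optimality of the exponent, take cards uniform on $[0,1]$. Let the first player use the threshold $\alpha_n-\delta$ and let the others follow $\sigma^*$. The followers are playing best responses. By \cite[Lemma~2.1]{Zhao}, the first player's payoff from the threshold $A$ is $e^A\int_A^1g_n(t)\,dt$. This has a Lipschitz derivative that vanishes at $\alpha_n$. So the profile is an $O(\delta^2)$-Nash equilibrium.

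If $\alpha_n-\delta<L_n\le\alpha_n$ and $L_j\le\alpha_n-\delta$ for all $j<n$, then the first player wins, but would bust under $\sigma^*$. This event has probability
\[
\big(q(\alpha_n)-q(\alpha_n-\delta)\big)\,q(\alpha_n-\delta)^n,
\]
which is of exact order $\delta$.
\end{proof}

We do not claim that the dependence of the constant on $n$ is optimal.

\begin{remark}\label{rmk:ties}
Suppose that, as in~\cite{Zhao}, no card exceeds $1$ and tied players share the point. Ties at a positive score have probability $0$ under every profile. When all earlier scores are $0$, the strategy $\sigma_0^*$ wins outright almost surely. So $\sigma^*$ is still a Nash equilibrium, with the same payoffs.

Now assume \eqref{eq:eps} for the shared payoffs, and let $z$ be the probability that all scores are $0$. Player $0$ gains at least $nz/(n+1)$ by switching to $\sigma_0^*$, so $z/(n+1)\le\eps$. Sharing raises $u_k$ by $z/(n+1)$ and does not lower $u_k^*$. Hence Theorem~\ref{thm:stability} holds under this convention with $2\eps$ in place of $\eps$.
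\end{remark}

\section{Adaptive Strategy}\label{sec:adaptive}

As in~\cite{Zhao}, let the same $n+1$ participants play $T$ rounds with fresh cards and reshuffled seats. Their strategies in each round may depend on all earlier rounds. Zhao proposes running separate bandit algorithms for different seats. Theorem~\ref{thm:stability} shows what happens when everyone does this with a no-regret algorithm.

Let $R_{i,k}$ be the expected total gain of participant $i$ from switching to $\sigma_k^*$ in the rounds spent in seat $k$, with the other strategies in each round held fixed. This is at most the usual external regret in that seat.

\begin{corollary}
Suppose all participants have the same IFR deck, and $R_{i,k}\le R$ for all $i$ and $k$, where $R\ge0$. Then the expected fraction of rounds whose winner differs from the winner under $\sigma^*$ is at most
\[
4^{n+1}\sqrt{(n+2)!\,R/T}.
\]
\end{corollary}

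\begin{proof}
Pick one of the $T$ rounds uniformly at random. Its strategies are independent of its cards, so they form a correlated profile. For this profile
\[
u_k^*-u_k=\frac1T\sum_iR_{i,k}\le\frac{(n+1)R}T.
\]
Apply Theorem~\ref{thm:stability}.
\end{proof}

\begin{remark}
The participants can achieve $R=o(T)$ without knowing the deck. In each seat, run the algorithm Exp3 with private randomization on the $J$ thresholds $m\vee(j/J)$, $0\le j<J$. Against adaptive opponents, its expected regret with respect to any fixed arm is at most $\sqrt{2TJ\ln J}$ \cite[Theorem~3.1]{BC}. The arm nearest to $\alpha_k$ plays exactly as $\sigma_k^*$ unless a positive total falls between $j/J$ and $\alpha_k$. By continuity of $\pi$, the probability of this tends to $0$ as $J\to\infty$. So $J=\lceil T^{1/3}\rceil$ gives $R=o(T)$ for every fixed IFR deck.
\end{remark}

\end{document}
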